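# Learning from Membership Queries When a Constant Fraction of the Answers Are Lies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning under the uniform distribution from membership queries that are answered by an adaptive adversary. The adversary sees each query and may lie on any $\eta$-fraction of them. We first show that no learner can guarantee error below $\eta$ for decision trees. We then give a polynomial-time learner that attains error $\eta+\epsilon$ for every $\eta<1/2$, without knowing $\eta$. To our knowledge, no polynomial-time learner for decision trees was known to tolerate any constant $\eta>0$. More generally, every deterministic algorithm built on statistical queries and searches for large Fourier coefficients can be made as robust to this adversary as it is to oblivious noise. For monotone DNF we give a different, fully polynomial algorithm with error $O(\eta)+\epsilon$, which is optimal up to the constant. Finally, if one-way functions exist, no such conversion works for all query algorithms.

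## 1 Introduction

Membership queries underlie the polynomial-time algorithms for learning monotone DNF [Val84, Ang88], decision trees [KM93] and DNF [Jac97]. In applications, queries are answered by a party that sees them, such as an annotator or a model whose owner resists extraction. That party can place its errors where the learner is weakest.

The usual algorithms have such weak points. The Goldreich–Levin procedure [GL89] determines each coordinate of a parity from its own group of queries, about a $1/n$ share of the total. An adversary can spoil entire groups. Repetition does not help, since corrupting every copy of a query costs the same fraction of the answers.

Existing theory falls short of this setting in three ways.

1. **Placement of errors.** Agnostic query learners [GKK08] tolerate constant noise, but the noisy points must be fixed before the queries are drawn.
2. **Number of errors.** Learners for malicious membership queries [AKST97, BBK08] pay a polynomial number of queries for each error. Their bounds cover a vanishing fraction of lies.
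3. **Running time.** Learners that use only random examples tolerate adaptive corruption at a constant rate. For decision trees with $s$ leaves, they take time $n^{O(\log(s/\epsilon))}$ [BLT21].

We ask whether the computational advantage of queries survives a constant fraction of adaptive lies. For decision trees it does, with the optimal error $\eta+\epsilon$ (Section 4). The same learner handles DNF of polynomial size in time $n^{O(\log\log n)}$ for fixed $\epsilon$. For monotone DNF we obtain error $O(\eta)+\epsilon$ in fully polynomial time (Section 5). For general classes the advantage can disappear completely, even at rate $n^{-1/2}$ (Section 6).

## 2 Related Work

**Faulty teachers.** Angluin, Kriķis, Sloan and Turán [AKST97] and Bisht, Bshouty and Khoury [BBK08] bound the number of points on which the oracle errs. They identify the target exactly with the help of a trusted equivalence oracle. Our learner has no trusted source. A constant fraction of lies has been studied for searching [SW92], and our backtracking routine follows an idea from noisy search [FRPU94].

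**Queries with oblivious noise.** Feldman [Fel07] learns parities and DNF from non-adaptive queries under random noise, and relates parity learning to decoding. Gopalan, Kalai and Klivans [GKK08] learn decision trees agnostically. A recent preprint [DNF27] treats agnostic learning of DNF. In these models the noise does not depend on which points the learner queries.

**Adaptive corruption of random examples.** Nasty noise [BEK02] lets the adversary alter both points and labels after seeing the sample. In this model, Blanc, Lange and Tan [BLT21] obtain error $2\eta+\epsilon$ for decision trees in quasipolynomial time. Blanc [Bla26] shows that randomized hypotheses can reduce $2\eta$ to $\eta$ under a fixed distribution. Adaptive and oblivious adversaries are equivalent for statistical query algorithms [BLMT22], and for all algorithms that use i.i.d. samples [BV25]. Theorem 4.2 is an analogue of the first equivalence for membership queries. Theorem 6.1 shows that the second has no efficient analogue.

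**Global corruption budgets.** Zhang, Chen, Zhu and Sun [ZCZS21] study reinforcement learning against an online adversary who corrupts a fraction of the episodes. We use the same kind of budget. Section 5 also uses their accounting, in which few batches can exceed the breakdown point of a subroutine.

**Tools.** Our queries are shifts of the small-bias set of [AGHP92]. This set corresponds to a Reed–Solomon code concatenated with a Hadamard code, whose list decoding is standard [STV01]. The clipped descent in Section 4 comes from [TTV09, Fel12]. Lemma 5.2 is a consequence of the decision list compression argument of Lovett, Wu and Zhang [LWZ20].

## 3 Problem Definitions

The target is a function $f:\{0,1\}^n\to\{\pm1\}$, with $+1$ meaning true. We write $\mu$ for the uniform measure and $\mathbb E[\phi]$ for the mean of a function $\phi$ under it. The learner outputs a Boolean circuit $h$, and $\mathrm{err}(h)=\mu(h\ne f)$. Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\|\hat p\|_1=\sum_S|\mathbb E[p\chi_S]|$. Throughout, $\epsilon,\delta\in(0,1/2)$.

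### 3.1 The Contamination Model

**Definition 3.1 ($\eta$-contamination of membership queries).** The learner fixes its number of queries $m$ in advance, and may choose the queries adaptively.

1. The adversary is computationally unbounded. It knows $f$, the algorithm and the history, but not the learner's future coins.
2. After seeing a query $x$, it returns either label.
3. At most $\eta m$ answers differ from $f$. Repeated queries count each time.

In contrast, *oblivious noise of rate $\eta$* is a fixed function $g:\{0,1\}^n\to[-1,1]$ with $\mathbb E[(1-fg)/2]\le\eta$. A query at $x$ receives an independent label with mean $g(x)$.

Contamination sets a floor on the error, however many queries are made.

**Theorem 3.1 (lower bound).** Let $0<\epsilon<\eta\le1/2$, and let $n$ be large enough in terms of $\epsilon$. For every learner, $\eta$-contamination can force

- expected error at least $\eta-2\epsilon$ on some decision tree with $O(\epsilon^{-4})$ leaves, and
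- expected error at least $\eta/e-2\epsilon$ on some monotone DNF with $O(\epsilon^{-8})$ terms.

The hard target differs from a known function on a random collection of small cells. The adversary conceals these cells, and gives up only the few that are queried heavily.

### 3.2 Background

We use three published results.

**List decoding [GS99].** Given $N$ distinct pairs in $\mathbb F_q^2$ and integers $d\ge1$ and $t>\sqrt{dN}$, one can list in time $\mathrm{poly}(q,N)$ all polynomials of degree at most $d$ that pass through at least $t$ of the pairs. The pairs may share first coordinates.

**Small-set expansion [OD14, Chapter 9].** If $x,x'$ are uniform and $1/2$-correlated, then $\Pr[x\in A,\ x'\in A]\le\mu(A)^{4/3}$ for every set $A$.

**Fourier concentration of DNF [Man95].** All but $\epsilon$ of the squared Fourier weight of an $s$-term DNF lies on $(s/\epsilon)^{O(\log\log(s/\epsilon)\log(1/\epsilon))}$ coefficients.

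## 4 The Robustness of Fourier Learning on Coded Queries

Our main result applies to every target that is close to a function of small spectral norm.

**Theorem 4.1.** There is a non-adaptive learner that takes $n$, $B\ge1$, $\epsilon$ and $\delta$, runs in time $\mathrm{poly}(n,B,1/\epsilon,1/\delta)$, and has the following guarantee. Suppose that $\mathbb E|f-p|\le\gamma$ for some $p$ with $\|\hat p\|_1\le B$. Then for every $\eta$, under $\eta$-contamination,
$$\mathrm{err}(h)\le\eta+\gamma+\epsilon$$
with probability at least $1-\delta$.

The indicator of a subcube has spectral norm one, so a tree with $s$ leaves has $\|\hat f\|_1\le s$. For a DNF, take $p$ to be the Fourier truncation from Section 3.2 with discarded weight at most $\epsilon^2/4$.

**Corollary 4.1.** Under $\eta$-contamination, error $\eta+\epsilon$ is attainable with probability $1-\delta$

- for decision trees with $s$ leaves, in time $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$, and
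- for $s$-term DNF, in time $\mathrm{poly}(n,1/\delta)\cdot(s/\epsilon)^{O(\log\log(s/\epsilon)\log(1/\epsilon))}$.

**Remark 4.1 (strength of the guarantee).** The learner is not told $\eta$, and the adversary may see all queries before answering any. The error nevertheless matches Theorem 3.1, which allows adaptive learners with unlimited time.

The proof uses two lemmas. The first gives a query set on which large Fourier coefficients can be found for *every* labeling.

Fix $\theta\in(0,1/2]$, and let $q$ be the least power of two exceeding $16n/\theta^4$. Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace, and define
$$z(a,b)=\big(\mathrm{Tr}(b),\mathrm{Tr}(ba),\dots,\mathrm{Tr}(ba^{n-1})\big),\qquad a,b\in\mathbb F_q .$$
Draw independent uniform shifts $v_1,\dots,v_R\in\{0,1\}^n$. Let $Q$ be the list of the $Rq^2$ points $v_j\oplus z(a,b)$, and write $\mathbb E_Q$ for the average over its entries.

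**Lemma 4.1 (coded queries).**

(a) For any shifts and any $u\in[-1,1]^Q$, at most $2/\theta^2$ sets $S$ satisfy $|\mathbb E_Q[u\chi_S]|\ge\theta$. They can be listed in time $\mathrm{poly}(R,q)$.

(b) Let $\Phi$ be a fixed finite family of functions into $[-1,1]$, and let $R\ge2\theta^{-2}\ln(2|\Phi|/\delta)$. With probability at least $1-\delta$, every $\phi\in\Phi$ satisfies $|\mathbb E_Q[\phi]-\mathbb E[\phi]|\le\theta$.

The second lemma extends the corrupted answers $y\in\{\pm1\}^Q$ to the whole cube. Let $\mathcal T$ be a finite family of *tests* $t:\{0,1\}^n\to[-1,1]$, and let $\mathrm{clip}$ denote truncation to $[-1,1]$.

> **Algorithm 1: Fit$(y,\mathcal T)$**
>
> 1. Set $H=0$.
> 2. While some $t\in\mathcal T$ and sign $\sigma$ satisfy $\sigma\,\mathbb E_Q[(y-H)t]\ge2\theta$, set $H\leftarrow\mathrm{clip}(H+2\theta\sigma t)$.
> 3. Return $H$.

Let $\mathcal H(\mathcal T)$ be the set of functions reachable from $0$ by at most $K=\lceil1/(4\theta^2)\rceil$ such updates, with arbitrary tests and signs. It has at most $(2|\mathcal T|+1)^K$ members, and it depends on neither $Q$ nor $y$.

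**Lemma 4.2 (a global model of the answers).** Algorithm 1 stops within $K$ updates. Suppose that $|\mathbb E_Q[Ht]-\mathbb E[Ht]|\le\theta$ for all $H\in\mathcal H(\mathcal T)$ and $t\in\mathcal T$. Then for every $y$, the output satisfies
$$|\mathbb E_Q[yt]-\mathbb E[Ht]|\le3\theta\qquad\text{for all }t\in\mathcal T.$$

The learner of Theorem 4.1 runs Algorithm 1 with all parities as tests, and rounds $H$ at random. The adversary can erase any individual small coefficient of $f$. It cannot reduce the total correlation of the answers with $f$ below $1-2\eta$, and $H$ inherits that correlation.

The same lemmas give a general conversion. A *Fourier-query algorithm with tolerance $\tau\in(0,1)$* is a deterministic algorithm that submits circuits $\psi:\{0,1\}^n\times\{\pm1\}\to[-1,1]$. A valid answer is a vector $(c_S)$ with at most $200/\tau^2$ nonzero entries such that
$$|c_S-\mathbb E[\psi(x,y)\chi_S(x)]|\le\tau\quad\text{for all }S.$$
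Here $x$ is uniform and $y$ is its noisy label. The entry $c_\emptyset$ answers a statistical query, and the other entries are what the Kushilevitz–Mansour algorithm provides.

**Theorem 4.2 (from oblivious noise to contamination).** Suppose a Fourier-query algorithm with tolerance $\tau$ and time bound $t_0$ attains error at most $e_0$ for every target in a class, every oblivious noise of rate $\eta+\tau$, and all valid answers. Then a non-adaptive membership query learner attains error at most $e_0$ on that class under $\eta$-contamination. It succeeds with probability at least $1-\delta$ and runs in time $\mathrm{poly}(n,t_0,1/\tau,\log(1/\delta))$.

## 5 Filtered Cover: Monotone DNF in Fully Polynomial Time

For monotone DNF, adaptive queries remove the quasipolynomial factor of Corollary 4.1.

**Theorem 5.1.** Algorithm 3 runs in time $\mathrm{poly}(n,s,1/\epsilon)$ and is not told $\eta$. For every monotone DNF with at most $s$ terms, under $\eta$-contamination, its expected error is at most $96\eta+9\epsilon$.

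Identify a point with its set of ones. A set $U$ *covers* the points of $[U]=\{x:U\subseteq x\}$. It is *sound* if $f(U)=+1$, in which case $f=+1$ on all of $[U]$. Put
$$w=\lceil\log_2(s/\epsilon)\rceil,\qquad k=8w,\qquad M=3n,\qquad\rho=(\epsilon/3^k)^3 .$$
Choose $T=\mathrm{poly}(s/\epsilon)$ such that
$$T\ge\frac1{\rho\epsilon}\qquad\text{and}\qquad(T+1)^{1/\rho}e^{-2\epsilon^2T}\le\epsilon .\tag{1}$$

> **Algorithm 2: Shrink$(x)$**
>
> 1. Start a stack with the single entry $x$.
> 2. Repeat $M$ times: query the top entry $z$.
>    - If the answer is $-1$, pop $z$, unless it is the bottom entry.
>    - If the answer is $+1$ and $|z|>k$, push $z\setminus\{i\}$ for a fresh uniform $i\in z$.
>    - If the answer is $+1$ and $|z|\le k$, push a copy of $z$.
> 3. Query the final top entry $U$ another $M$ times. Return $U$ if $|U|\le k$ and more than half of these answers are $+1$. Otherwise return nothing.

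> **Algorithm 3: Filtered Cover**
>
> 1. Set $\mathcal U=\emptyset$.
> 2. For each episode $t=1,\dots,T$, let $h_t$ be $+1$ exactly on the points covered by $\mathcal U$, and draw a uniform $x_t$.
>    - If $h_t(x_t)=-1$, run Shrink$(x_t)$. If it returns a set $U_t$, insert it into $\mathcal U$.
>    - If $h_t(x_t)=+1$, query $x_t$ a total of $2M$ times. If more than half of the answers are $-1$, delete one member of $\mathcal U$ that covers $x_t$.
> 3. Output $h_t$ for a uniformly random $t$.

Call $x$ *regular* if it satisfies no term of $f$ of width greater than $w$. A uniform point is irregular with probability at most $s2^{-w}\le\epsilon$. A *slip* is a step of Shrink that pushes an unsound set onto a sound one. A run is *lucky* if it has at most $M/4$ slips.

**Lemma 5.1 (robust shrinking).** On a regular input, Shrink is lucky with probability at least $1/2$ against any adversary. In a run with at most $M/16$ lies:

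(a) any returned set is sound;

(b) if $x$ is regular, $f(x)=+1$ and the run is lucky, then a set is returned.

The returned set need not be a term of $f$. It may contain superfluous variables, and the adversary can influence which ones. There are up to $n^{O(k)}$ possible outputs, so counting them does not give a polynomial bound. The next lemma shows that at a typical uncovered point, *every* short set makes noticeable progress.

**Lemma 5.2 (light conjunctions cover little).** Let $A\subseteq\{0,1\}^n$ be arbitrary. Call a conjunction $C$ of width at most $k$ *light* if $\mu(C\cap A)<\rho$. The points of $A$ that lie in some light conjunction have measure at most $3^k\rho^{1/3}$.

Each episode changes $\mathcal U$ by at most one set. This allows us to charge the harmful insertions and deletions to episodes in which the adversary lied often. The adversary may time its deletions with hindsight, and we handle this by a compression argument.

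## 6 The Limits of Robust Query Learning

Theorem 4.2 cannot be extended to arbitrary query algorithms.

**Theorem 6.1.** Assume that one-way functions exist, and fix $\alpha=2^{-c}$ for an integer $c\ge3$. There is a class of polynomial-size circuits with the following properties.

(a) A polynomial-time membership query learner attains error at most $2\alpha$, with probability $1-o(1)$, under every oblivious noise of rate $\alpha/8$.

(b) For every polynomial-time learner, $n^{-1/2}$-contamination can force expected error $1/2-o(1)$ on some target.

The key of a pseudorandom function is written, in masked form, along the lines of a grid in one secret direction. Under oblivious noise, the learner tries every direction. An adaptive adversary has to defend only the correct one, and an isoperimetric inequality shows that this is cheap.

## 7 Discussions

Decision trees and monotone DNF remain efficiently learnable under a constant fraction of adaptive lies. Assuming one-way functions, some other classes do not. Three questions remain.

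1. Our running time for general DNF is quasipolynomial. Can it be made polynomial? A suitable noise-tolerant Fourier-query algorithm would suffice by Theorem 4.2. We make no claim that the algorithm of [DNF27] has this form.
2. What is the best coefficient of $\eta$ for monotone DNF in fully polynomial time?
3. Can trusted random examples remove the error floor while the queries remain contaminated at a constant rate?

# Appendices

## A Proof of the lower bound

**Proof of Theorem 3.1.** Let $d=\lceil4\log_2(1/\epsilon)\rceil$ and $N=2^d$. Draw independent bits $\xi_1,\dots,\xi_N$ with mean $\eta'=\eta-\epsilon$. Both constructions have $N$ disjoint cells of equal measure. On cell $c$, the target is $-1$ if $\xi_c=1$ and $+1$ otherwise.

- *Decision trees.* The cells are the assignments to the first $d$ variables. Their total measure is $\nu=1$.
- *Monotone DNF.* Fix $N$ monotone terms of width $d$ on disjoint variables. Cell $c$ consists of the points that satisfy term $c$ and no other. Set $f=+1$ where at least two terms hold, and $f=-1$ where none holds. This is a monotone DNF with at most $N^2$ terms. The cells have total measure $\nu=(1-1/N)^{N-1}\ge1/e$.

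Ignore the budget for now, and put $\beta=\epsilon^3$. The adversary answers $+1$ to the first $\lfloor\beta m\rfloor$ queries in each cell, and answers all other queries truthfully. A cell is *revealed* when it receives one further query.

At most $1/\beta\le\epsilon N$ cells are revealed. Given the learner's view, the bits of the remaining cells are still independent with mean $\eta'\le1/2$. The expected error is therefore at least $\nu(1-\epsilon)\eta'$.

Let $a_c$ be the number of queries in cell $c$, capped at $\lfloor\beta m\rfloor$. The number of lies is $\sum_ca_c\xi_c$, and $\sum_ca_c\le m$. Expose the bits as their cells are revealed, and expose the rest at the end. Each $a_c$ is determined before $\xi_c$ is exposed. Hence $Z=\sum_ca_c(\xi_c-\eta')$ is a sum of martingale differences, and
$$\mathbb E[Z^2]\le\tfrac14\,\mathbb E\Big[\sum_ca_c^2\Big]\le\tfrac14\beta m^2 .$$
Exceeding the budget requires $Z>\epsilon m$, which has probability at most $\epsilon/4$.

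Now let the adversary answer truthfully whenever a lie would exceed its budget. The expected error is at least $\nu(1-\epsilon)\eta'-\epsilon/4\ge\nu\eta-2\epsilon$. Some fixed target attains at least this average. ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** Put $P_S(X)=\sum_{i\in S}X^{i-1}$. Then
$$\chi_S(v_j\oplus z(a,b))=\chi_S(v_j)\,(-1)^{\mathrm{Tr}(bP_S(a))}.$$
Call $S$ *heavy* if $|\mathbb E_Q[u\chi_S]|\ge\theta$.

*Listing.* For each $j$ and $a$, define
$$\hat u_{j,a}(c)=\mathbb E_b\big[u(j,a,b)(-1)^{\mathrm{Tr}(bc)}\big].$$
Parseval's identity gives $\sum_c\hat u_{j,a}(c)^2\le1$. So the set
$$L_j=\{(a,c):|\hat u_{j,a}(c)|\ge\theta/2\}$$
has at most $4q/\theta^2$ elements.

If $S$ is heavy, then $|\mathbb E_a[\hat u_{j,a}(P_S(a))]|\ge\theta$ for some $j$. Thus $P_S$ passes through at least $\theta q/2$ pairs of $L_j$. Our choice of $q$ gives $(\theta q/2)^2>n\cdot4q/\theta^2$, so list decoding finds $P_S$. We decode every $L_j$ and check each candidate directly.

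*Counting.* If $S\ne S'$, the polynomial $P_S+P_{S'}$ has fewer than $n$ roots. Averaging over $b$ gives $|\mathbb E_Q[\chi_S\chi_{S'}]|\le n/q\le\theta^2/2$. Suppose there are $N$ heavy sets, and let $\sigma_S$ be the signs of their correlations with $u$. By Cauchy–Schwarz,
$$N^2\theta^2\le\mathbb E_Q\Big[\Big(\sum_{S\text{ heavy}}\sigma_S\chi_S\Big)^2\Big]\le N+N^2\theta^2/2 .$$
Hence $N\le2/\theta^2$, which proves (a).

For (b), the averages of $\phi$ over the $R$ shifted blocks are independent, lie in $[-1,1]$, and have mean $\mathbb E[\phi]$. Apply Hoeffding's inequality and a union bound. ∎

**Proof of Lemma 4.2.** The quantity $\mathbb E_Q[(y-H)^2]$ starts at $1$. Before clipping, an update changes it by
$$-4\theta\sigma\,\mathbb E_Q[(y-H)t]+4\theta^2\,\mathbb E_Q[t^2]\le-4\theta^2 .$$
Clipping cannot increase it, because $|y|=1$. So there are at most $K$ updates, and the output lies in $\mathcal H(\mathcal T)$. At termination, $|\mathbb E_Q[(y-H)t]|<2\theta$ for every test. The claim follows from the triangle inequality. ∎

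**Proof of Theorem 4.1.** If $2^n<2/(\epsilon^2\delta)$, query every point once and output the table of answers. Its error is at most $\eta$. Assume from now on that $2^n\ge2/(\epsilon^2\delta)$.

Let $\theta$ be the largest power of two that is at most $\epsilon/(5B)$, and let $\mathcal T$ be the family of all parities. Let $\Phi$ consist of $|f-p|/(B+1)$ and all products $H\chi_S$ with $H\in\mathcal H(\mathcal T)$. Then $\ln|\Phi|=O(n/\theta^2)$. With a polynomial $R$, the event of Lemma 4.1(b) has probability at least $1-\delta/2$. This event does not involve the answers, and we assume that it holds.

Query $Q$ and run Algorithm 1. Each step is implemented by applying Lemma 4.1(a) to $u=(y-H)/2$. Lemma 4.2 and $\|\hat p\|_1\le B$ give
$$\begin{aligned}
\mathbb E[Hf]&\ge\mathbb E[Hp]-\gamma\\
&\ge\mathbb E_Q[yp]-3\theta B-\gamma\\
&\ge\mathbb E_Q[yf]-\mathbb E_Q|f-p|-3\theta B-\gamma\\
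&\ge1-2\eta-2\gamma-\theta(4B+1).
\end{aligned}$$
Therefore $(1-\mathbb E[Hf])/2\le\eta+\gamma+\epsilon/2$.

It remains to round $H$, whose values are multiples of $2\theta$. After all queries are answered, draw a uniformly random affine map $r:\mathbb F_2^n\to\mathbb F_2^{\log_2(1/\theta)}$. Read its values as integers in $\{0,\dots,1/\theta-1\}$. Set $h(x)=+1$ exactly when $r(x)<(1+H(x))/(2\theta)$.

The values $h(x)$ are pairwise independent with means $H(x)$. So $\mathrm{err}(h)$ has mean $(1-\mathbb E[Hf])/2$ and variance at most $2^{-n}/4$. By Chebyshev's inequality, it exceeds its mean by more than $\epsilon/2$ with probability at most $2^{-n}/\epsilon^2\le\delta/2$. ∎

**Proof of Theorem 4.2.** Let $\theta$ be the largest power of two that is at most $\tau/5$. Query $Q$, and then run the given algorithm for at most $t_0$ steps.

To answer a query $\psi$, use Lemma 4.1(a) to list the sets $S$ with $|\mathbb E_Q[\psi(x,y)\chi_S]|\ge\theta$. Report these averages, rounded to multiples of $\theta$, and report zero for all other sets. The answer has at most $2/\theta^2\le200/\tau^2$ nonzero entries. Every entry is within $\theta$ of the corresponding average over $Q$.

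The algorithm is deterministic, so there are at most $2^{\mathrm{poly}(n,t_0,1/\tau)}$ transcripts with answers of this format, independently of $R$. Write each query as $\psi(x,y)=\psi^0(x)+y\psi^1(x)$, where $|\psi^0|,|\psi^1|\le1$. For a transcript $\omega$, let
$$\mathcal T_\omega=\{f\}\cup\{\psi^1\chi_S:\ \psi\text{ is queried in }\omega,\ S\subseteq[n]\}.$$
Let $\Phi$ contain, for every $\omega$, the functions $\psi^0\chi_S$ and the products $Ht$ with $H\in\mathcal H(\mathcal T_\omega)$ and $t\in\mathcal T_\omega$. This family does not depend on the shifts, and $\ln|\Phi|$ is polynomial. So with a polynomial $R$, the event of Lemma 4.1(b) has probability at least $1-\delta$.

On this event, let $\omega$ be the actual transcript, and let $H$ be the function that Lemma 4.2 gives for $y$ and $\mathcal T_\omega$. It is used only in the analysis. Every answer satisfies
$$\big|c_S-\mathbb E[(\psi^0+H\psi^1)\chi_S]\big|\le\theta+\theta+3\theta\le\tau .$$
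The test $f$ gives $(1-\mathbb E[Hf])/2\le\eta+3\theta/2\le\eta+\tau$. Thus $\omega$ is a valid transcript for the oblivious noise $g=H$, and the output has error at most $e_0$. ∎

## C Proofs for Section 5

**Proof of Lemma 5.1.** If $x$ is regular, every sound $z\subseteq x$ contains a term of $f$ of width at most $w$. A slip must remove a variable of that term from a set of size greater than $k$. So each step is a slip with conditional probability at most $w/k=1/8$. By Markov's inequality, the run is lucky with probability at least $1/2$.

Part (a) holds because returning an unsound set takes more than $M/2$ lies in step 3.

For (b), let $\Psi$ be the number of sound entries on the stack minus the number of unsound entries. Initially $\Psi=1$. A step with a truthful answer and no slip either pops an unsound entry or pushes a sound one, so it raises $\Psi$ by one. Any other step lowers $\Psi$ by at most one. After step 2,
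$$\Psi\ge1+M-2\cdot\frac M{16}-2\cdot\frac M4=1+\frac{3M}8\ge n+1 .$$
The entries are nested, so by monotonicity the sound ones form a bottom segment of the stack. Entry $n+1$ is therefore sound. Sizes decrease by one until they are at most $k$, so this entry has size at most $k$, and all entries above it are copies of it. It passes step 3. ∎

**Proof of Lemma 5.2.** We follow the argument of [LWZ20]. List the light conjunctions as $C_1,C_2,\dots$. Let $P_i=C_i\setminus\bigcup_{j<i}C_j$ and $p_i=\mu(P_i)$.

Draw a restriction $\pi$ that independently leaves each variable free with probability $1/2$, and otherwise fixes it uniformly. Call $i$ *useful* for $\pi$ if some completion of $\pi$ lies in $P_i$, and let $u_i$ be the probability of this event. Write $\mu_\pi$ for the uniform measure on completions.

Two independent completions of $\pi$ are uniform and $1/2$-correlated. Cauchy–Schwarz and small-set expansion give
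$$p_i^2\le u_i\,\mathbb E_\pi[\mu_\pi(P_i)^2]\le u_i\,p_i^{4/3}.$$
Hence $p_i^{2/3}\le u_i$.

Suppose $i$ is useful for $\pi$, with completion $x\in P_i$. Let $V$ be the set of free variables of $C_i$, and obtain $\pi'$ by fixing them so as to satisfy $C_i$. Since $x$ also completes $\pi'$, the first conjunction forced true by $\pi'$ is $C_i$. So $\pi'$ determines $i$, and $(\pi',V)$ determines $\pi$. Moreover $\Pr[\pi]=2^{|V|}\Pr[\pi']$. Summing over $\pi'$ and over subsets $V$ of the at most $k$ variables of $C_i$ gives $\sum_iu_i\le3^k$.

Finally,
$$\sum_i\mu(A\cap P_i)\le\sum_i\min(\rho,p_i)\le\rho^{1/3}\sum_ip_i^{2/3}\le3^k\rho^{1/3}.\qquad∎$$

**Proof of Theorem 5.1.** The algorithm makes exactly $2MT$ queries. Call an episode *dirty* if it contains more than $M/16$ lies, and *clean* otherwise. Let $D_1$ count the dirty episodes that run Shrink, and let $D_2$ count the other dirty episodes. The budget gives
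$$D_1+D_2\le32\eta T.$$

By Lemma 5.1(a), at most $D_1$ insertions are unsound. A deletion in a clean episode has $f(x_t)=-1$, so it removes an unsound set. Hence at most $D_2$ deletions remove sound sets.

Let $\mathrm{FP}$ count the episodes with $h_t(x_t)=+1$ and $f(x_t)=-1$, and let $\mathrm{FN}$ count the opposite mistakes. Since $x_t$ is drawn after $h_t$ is determined, the expected error of the output is $\mathbb E[\mathrm{FP}+\mathrm{FN}]/T$.

*False positives.* Every clean false positive deletes an unsound set. Therefore $\mathrm{FP}\le D_2+D_1\le32\eta T$.

*False negatives.* Let $G$ count the false negatives in which $x_t$ is regular and Shrink is lucky. By Lemma 5.1,
$$\mathbb E[G]\ge\tfrac12\big(\mathbb E[\mathrm{FN}]-\epsilon T\big).\tag{2}$$
At most $D_1$ of these episodes are dirty. Each of the others inserts a sound set, and at most $D_2$ of those insertions are later undone. Call the remaining episodes *lasting*.

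For $J\subseteq[T]$, let $A_t^J$ be the set of points not covered by any set inserted at a time in $J$ before $t$. Call episode $t$ *$J$-light* if $x_t\in A_t^J$ and $x_t$ lies in a conjunction that is light for $A_t^J$.

For fixed $J$, the set $A_t^J$ is determined before $x_t$ is drawn. By Lemma 5.2, episode $t$ is $J$-light with conditional probability at most $3^k\rho^{1/3}=\epsilon$. By the Azuma–Hoeffding inequality, more than $2\epsilon T$ episodes are $J$-light with probability at most $e^{-2\epsilon^2T}$. A union bound and (1) show that, with probability at least $1-\epsilon$, every $J$ with $|J|\le1/\rho$ has at most $2\epsilon T$ such episodes.

Now build a set $I$ by scanning the lasting episodes in order. Put $t$ into $I$ when $\mu([U_t]\cap A_t^I)\ge\rho$. These intersections are disjoint, so $|I|\le1/\rho$.

Consider a lasting episode $t\notin I$. The sets from earlier lasting episodes are still in $\mathcal U$ and $h_t(x_t)=-1$, so $x_t\in A_t^I$. The conjunction $[U_t]$ contains $x_t$ and is light for $A_t^I$. Thus episode $t$ is $I$-light.

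Combining these bounds, and using $G\le T$ on the exceptional event,
$$\mathbb E[G]\le32\eta T+1/\rho+2\epsilon T+\epsilon T\le32\eta T+4\epsilon T .$$
By (2), $\mathbb E[\mathrm{FN}]\le64\eta T+9\epsilon T$. Adding the false positives proves the theorem. ∎

## D Proof of Theorem 6.1

**The class.** Let $\lambda$ be the security parameter. Take the field $\mathbb F_q$ and the map $z$ of Section 4 in dimension $\lambda$, with $\theta=1/2$. Put $\Sigma=\mathbb F_q^2$. The domain is $\{0,1\}^c\times\Sigma^\lambda$, so $n=\Theta(\lambda\log\lambda)$. A *$j$-line* is a subset of $\Sigma^\lambda$ obtained by fixing every symbol except the $j$th.

One-way functions yield a pseudorandom function family $F_S:\{0,1\}^n\to\{\pm1\}$ with $\lambda$-bit keys [HILL99, GGM86]. We view keys as subsets of $[\lambda]$. For keys $S,S'$ and a direction $j\in[\lambda]$, define
$$f(u,x)=\begin{cases}F_S(u,x)&\text{if }u\ne0,\\ F_{S'}(0,x^{(j)})\,\chi_S(z(x_j))&\text{if }u=0,\end{cases}$$
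where $x^{(j)}$ is $x$ with its $j$th symbol set to zero. The region $u=0$ has measure $\alpha$.

**Proof of (a).** Within the region $u=0$, the noise rate is at most $1/8$. So with probability at least $1/2$, at most a quarter of the labels on a random $j$-line are wrong. On such a line, the labels have correlation at least $1/2$ in absolute value with $\chi_S(z(\cdot))$. Lemma 4.1(a), with a single zero shift, then lists $S$.

Decode $\lambda$ random lines in every direction. The combined list contains $S$ except with probability $2^{-\lambda}$. For each candidate $\tilde S$, estimate to within $\alpha/8$ the probability that a random point has $u\ne0$ and a label different from $F_{\tilde S}$. Polynomially many queries make all estimates accurate with probability $1-o(1)$.

This probability is at most $\alpha/8$ for the true key, and hence at most $3\alpha/8$ for the candidate $\hat S$ with the smallest estimate. The hypothesis $F_{\hat S}$ has error at most $\alpha+3\alpha/8+\alpha/8\le2\alpha$. ∎

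Part (b) needs an online ordering of the queried points.

**Lemma D.1.** Let $\ell=\lceil\log_2(2m)\rceil$. As at most $m$ points of $\Sigma^\lambda$ arrive, one can maintain in polynomial time an append-only list of distinct points that contains them and has the following property. For each listed point, at most $3\ell$ of the lines through it contain an earlier listed point.

*Proof.* Let $\deg_A(x)$ be the number of lines through $x$ that contain a point of $A\setminus\{x\}$. Let $X$ be uniform on a nonempty set $A$, and let $\mathrm H$ denote entropy in bits. The conditional entropy $\mathrm H(X_i\mid X_{-i})$ is at least the probability that the $i$-line through $X$ contains another point of $A$. Hence
$$\frac1{|A|}\sum_{x\in A}\deg_A(x)\le\sum_i\mathrm H(X_i\mid X_{-i})\le\mathrm H(X)=\log_2|A|.\tag{3}$$

Let $A$ be the set of listed points. We maintain the invariant that $\deg_A(x)\le2\ell$ for all $x\notin A$. When an unlisted point arrives, add it. Then repeatedly add any point that violates the invariant, and call such points auxiliary.

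If the total number of auxiliary points ever reached $m$, the set would have size at most $2m$ and total degree greater than $2\ell m$. This contradicts (3). So $|A|<2m$ throughout. Only points on lines through $A$ need to be examined, so the procedure is efficient.Each arrival thus produces a batch of new points. By (3), every nonempty subset of the batch contains a point of degree at most $\ell$ within that subset. Order the batch from last to first by repeatedly removing such a point, and append it to the list. Each new point has at most $2\ell$ lines that meet previous batches, and at most $\ell$ lines that meet earlier points of its own batch. ∎

**Proof of (b).** Fix a polynomial-time learner with $m$ queries, and draw $S,S',j$ uniformly. Ignore the budget at first.

The adversary maintains the list of Lemma D.1 for the queries with $u=0$. It *hides* a point if the $j$-line through that point contains an earlier listed point. A hidden point receives an independent random label, which is stored for repeated queries. All other answers are truthful. This adversary is efficient.

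We track two efficiently checkable events. *Overflow* means that more than $n^{-1/2}m$ queries, counted with repetition, go to hidden points. *Mistake* means that the output is wrong on a fresh uniform test point.

Replace $F_{S'}$ by a uniformly random function. This changes both probabilities by $o(1)$. Each of its values now masks at most one truthfully answered point, so distinct queried points with $u=0$ receive independent uniform labels. The transcript and the list are therefore independent of $j$.

By Lemma D.1, each query is hidden with probability at most $3\ell/\lambda$. By Markov's inequality, overflow has probability at most $3\ell\sqrt n/\lambda=o(1)$.

If the test point has $u=0$, its $j$-line contains no query with probability $1-o(1)$, and its true label is then a fresh uniform bit. So up to $o(1)$, the mistake event can be simulated with oracle access to $F_S$ alone. We may therefore replace $F_S$ by a random function as well. The label of the test point is now independent of the learner's view except with probability $o(1)$. Hence a mistake occurs with probability $1/2-o(1)$.

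Finally, return to the original class, and let the adversary answer truthfully whenever a lie would exceed its budget. This changes the execution only when overflow occurs. The expected error remains $1/2-o(1)$, and some fixed target attains at least this average. ∎
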